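# Stability of modified approximate KKT points without the Slater condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** Durea, Dutta and Tammer proved that, in a finite dimensional cone-convex vector problem satisfying the Slater condition, limits of modified $\varepsilon$-KKT points as $\varepsilon\to0$ are weakly minimal. We study how far this hypothesis can be removed. For the class of all convex constraints it can be removed exactly when the constraint cone is a half-line. For a semialgebraic cone and the class of quadratic, or of real analytic, constraints it can be removed exactly when the cone is polyhedral. If linear inequalities may be added, we characterize the admissible cones without assuming semialgebraicity. Every nonpolyhedral semialgebraic cone admits a polynomial constraint, and a linear objective nonconstant on its feasible set, for which *every* feasible point is a modified $\varepsilon$-KKT point for *every* $\varepsilon>0$. The least degree of such a constraint is 2, 4 or 6. It is 2 for semidefinite cones of order at least three, 4 for the copositive cone of order two, and 6 for Lorentz cones of dimension at least three.

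**Key words:** vector optimization · approximate KKT points · Slater condition · cone-convex mappings · faces of convex cones

**Mathematics Subject Classification:** 90C29 · 90C25 · 90C46

## 1 Introduction

Our purpose is to find out when approximate KKT points of a convex vector problem can be trusted if no constraint qualification is available. Durea, Dutta and Tammer [7] introduced modified $\varepsilon$-KKT points, whose scalar form underlies the stopping criterion of [8]. They showed in [7, Theorem 3.8] that limits of such points are weakly minimal under the Slater condition, which serves there to bound the multipliers.

One might expect this hypothesis to be superfluous. The sequential conditions of Thibault [14], of Andreani, Martínez and Svaiter [3] and of Haeser and Schuverdt [11] are sufficient for convex problems without any qualification. However, they control complementarity at the point where the subgradients are taken, while the definition in [7] tests the two conditions at different nearby points. Another line of work [2, 4, 12] identifies the weakest qualifications under which asymptotic stationarity produces exact multipliers. We ask only for minimality of the limit, which can hold when no multiplier exists. To our knowledge, the cones for which it holds have not been described.

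The following table gives our answer. In the last two rows linear inequalities may be added to the constraint. Condition $(P_Q)$ says that a parabola contained in the cone $Q$ can meet a face only in a direction belonging to the span of that face.

| Class of cone-convex constraints | The Slater condition can be removed exactly when |
|---|---|
| all, or all of class $C^\infty$ | $Q$ is a half-line |
| quadratic, or real analytic, with $Q$ semialgebraic | $Q$ is polyhedral |
| quadratic, with linear inequalities | $Q$ satisfies $(P_Q)$ |
| real analytic, with linear inequalities | $Q$ satisfies $(P_Q)$ and is facially exposed |

The positive part builds on Rockafellar's faithful convexity [13] and on the minimal face used by Borwein and Wolkowicz [5]. For polyhedral cones it is a short consequence of their ideas. Our main contributions are the condition $(P_Q)$, the converse statements, and the exact degrees at which the test can accept every feasible point.

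There are three main sections. Section 2 fixes the notions and treats general convex constraints. Section 3 treats quadratic and analytic constraints over arbitrary cones. Section 4 dispenses with the added linear inequality for semialgebraic cones and establishes the degrees 2, 4 and 6.

## 2 The general convex case

Let $X,Y,Z$ be Euclidean spaces of positive dimension. The ordering cones $K\subset Y$ and $Q\subset Z$ are always closed, convex and pointed, with nonempty interior. Their dual cones are $K^*$ and $Q^*$. A *constraint* is a $Q$-convex map $g:X\to Z$, that is, $z\circ g$ is convex for all $z\in Q^*$. For a $C^2$ map this means that $g''(x)[h,h]\in Q$ for all $x,h$. An *objective* is a $K$-convex map $f:X\to Y$, for any $Y$ and $K$. We consider

$$(\mathcal P)\qquad \text{minimize } f(x)\quad\text{s.t.}\quad x\in M:=\{x\in X\mid g(x)\in-Q\},$$

and assume $M\ne\emptyset$. A point $\bar x\in M$ is weakly minimal if $f(w)-f(\bar x)\notin-\operatorname{int}K$ for all $w\in M$. The Slater condition is

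$(S)$ $\quad g(x)\in-\operatorname{int}Q$ for some $x\in X$.

The letter $C$ denotes positive constants which may change from line to line. We use three standard facts.

**(F1)** If $(S)$ fails, separation gives $z^\circ\in Q^*\setminus\{0\}$ with $z^\circ\circ g\ge0$ on $X$.

**(F2)** A real analytic convex function on $X$ which vanishes on a nonempty convex set $D$ is invariant under translations by $\operatorname{span}(D-D)$. Indeed, it vanishes on the affine hull of $D$, and a finite convex function which is constant on a line is constant on each parallel line.

**(F3)** If a subspace $Z_0$ meets $\operatorname{int}Q$, every linear functional on $Z_0$ which is nonnegative on $Q\cap Z_0$ extends to an element of $Q^*$.

By [7, Lemma 3.1], Definition 3.6 of [7] can be written with scalar subdifferentials.

**Definition 2.1** *Let $\varepsilon>0$. A point $x\in M$ is a modified $\varepsilon$-KKT point if there are $\hat x\in X$, $y\in K^*$ with $\|y\|=1$, $z\in Q^*$, $\xi\in\partial(y\circ f)(\hat x)$ and $\zeta\in\partial(z\circ g)(\hat x)$ such that*
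$$\|\hat x-x\|\le\sqrt\varepsilon,\qquad \|\xi+\zeta\|\le\sqrt\varepsilon,\qquad z(g(x))\ge-\varepsilon .$$
*The set of these points is denoted by $T(\varepsilon)$.*

**Definition 2.2** *A point $\bar x\in M$ is* spurious *for $g$ if, for some objective, it belongs to $\operatorname{Limsup}_{\varepsilon\to0}T(\varepsilon)$ and is not weakly minimal. The constraint $g$ is* reliable *if it has no spurious point. It is* blind *if there is a linear objective $f:X\to\mathbb R$, nonconstant on $M$, with $T(\varepsilon)=M$ for all $\varepsilon>0$.*

Thus [7, Theorem 3.8] says that $(S)$ implies reliability. For a blind constraint every point of the relative interior $\operatorname{ri}M$ is spurious. By (F3), a blind constraint for a section $Q\cap Z_0$ through $\operatorname{int}Q$ is also blind for $Q$.

The first of the next two lemmas is used to exclude spurious points, and the second to produce them.

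**Lemma 2.3** *If $\bar x$ is spurious, there are $w\in M$, $x_k\in M$, $\hat x_k\in X$, $z_k\in Q^*$ and $\zeta_k\in\partial(z_k\circ g)(\hat x_k)$ such that*
$$x_k\to\bar x,\quad \hat x_k\to\bar x,\quad z_k(g(x_k))\to0,\quad \zeta_k\to\zeta,\quad \zeta(w-\bar x)>0 .$$

**Proof.** Take $x_k\in T(\varepsilon_k)$ with $x_k\to\bar x$ and $\varepsilon_k\to0$, together with the data of Definition 2.1. Then $-\varepsilon_k\le z_k(g(x_k))\le0$. Since $f$ is locally Lipschitz, we may assume that $y_k\to y$ and $\xi_k\to\xi\in\partial(y\circ f)(\bar x)$. Hence $\zeta_k\to-\xi$. If $w\in M$ satisfies $f(w)-f(\bar x)\in-\operatorname{int}K$, then $\xi(w-\bar x)\le y(f(w)-f(\bar x))<0$. $\square$

**Lemma 2.4** *Let $X=\mathbb R^2$ with coordinates $(u,v)$, let $f(u,v)=-v$, let $g$ be differentiable and let $(0,v)\in M$. Suppose that $u_k\to0$ and $z_k\in Q^*$ satisfy, for large $k$,*
$$\partial_u(z_k\circ g)(u_k,v)=0,\qquad \rho_k:=\partial_v(z_k\circ g)(u_k,v)>0,$$
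*and that $z_k(g(0,v))/\rho_k\to0$. Then $(0,v)\in T(\varepsilon)$ for all $\varepsilon>0$.*

**Proof.** Take $\hat x=(u_k,v)$ and $z=z_k/\rho_k$ with $k$ large. $\square$

**Theorem 2.5** *(i) If $g$ is affine, or if $\dim Z=1$, then $g$ is reliable.*

*(ii) If $\dim Z\ge2$, there is a blind constraint $g:\mathbb R^2\to Z$ of class $C^\infty$.*

**Proof.** (i) Suppose that $\bar x$ is spurious and apply Lemma 2.3. If $g$ is affine, then
$$\zeta_k(w-x_k)=z_k(g(w))-z_k(g(x_k))\le o(1).$$
If $Q=\mathbb R_+$, then $(S)$ must fail, so $g\ge0$ and
$$\zeta_k(w-\hat x_k)\le z_k\bigl(g(w)-g(\hat x_k)\bigr)\le0 .$$
Both inequalities contradict $\zeta(w-\bar x)>0$.

(ii) Passing to a plane section, we may assume $Q=\mathbb R^2_+$. Let $\vartheta$ be a convex $C^\infty$ function which vanishes on $(-\infty,0]$ and has $\vartheta'>0$ on $(0,\infty)$. Put $r=\sqrt{u^2+v^2}$ and
$$g(u,v)=\bigl(\vartheta(r+v),\,-u\bigr).$$
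Both components are convex. Since $\vartheta^{(j)}(r+v)=O(r^n)$ as $r\to0$ for all $j,n$, the map is $C^\infty$ also at the origin. We have $M=\{0\}\times(-\infty,0]$, and $g=0$ on $M$. For $u>0$ both partial derivatives of the first component $g_1$ are positive. So Lemma 2.4 applies at each feasible point, with $u_k=1/k$ and $z_k=(1,\partial_ug_1(u_k,v))$. $\square$

**Remark 2.6** *For a smooth convex scalar problem with $Q=\mathbb R^m_+$, a point satisfying the approximate KKT condition of [1] lies in every $T(\varepsilon)$. Reliability therefore makes that condition sufficient for optimality. In the example just given, all feasible points satisfy it.*

## 3 The quadratic and analytic case

For $a\in Q$ put
$$L(a):=\{b\in Z\mid \text{there is } C \text{ with } |z(b)|\le Cz(a)\text{ for all } z\in Q^*\}.$$
This is the span of the smallest face $F(a)$ containing $a$, and $F(a)=Q\cap L(a)$. We have $L(a)=Z$ exactly when $a\in\operatorname{int}Q$. Choosing a basis of $L(a)$, we obtain a constant $C$ with
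$$|z(b)|\le C\|b\|\,z(a)\qquad(b\in L(a),\ z\in Q^*).\tag{1}$$

Call $(a,b,c)\in Z^3$ a *parabola* if $a+2tb+t^2c\in Q$ for all $t\in\mathbb R$. Equivalently,
$$z(a)\ge0,\quad z(c)\ge0,\quad z(b)^2\le z(a)z(c)\qquad(z\in Q^*).\tag{2}$$
Adding an element of $Q$ to $a$ or to $c$ preserves (2). In particular, we can always arrange $c\in\operatorname{int}Q$. We consider the assumptions

$(P_Q)$ $\quad b\in L(a)$ for every parabola $(a,b,c)$;

$(E_Q)$ $\quad$ every face of $Q$ has the form $Q\cap\ker z$ with $z\in Q^*$.

Both are preserved by products. Polyhedral cones satisfy $(E_Q)$. They also satisfy $(P_Q)$, because by (2) every defining inequality which is active at $a$ vanishes at $b$. In what follows, "quadratic" means polynomial of degree at most two.

**Theorem 3.1** *Assume either that $(P_Q)$ holds and $g$ is quadratic, or that $(P_Q)$ and $(E_Q)$ hold and $g$ is real analytic. For every objective and every bounded set $B\subset M$ there is a constant $C$ with the following property. If $0<\varepsilon\le1$ and $x\in B\cap T(\varepsilon)$, with multiplier $y$, then*
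$$y(f(x))\le y(f(w))+C\sqrt\varepsilon\qquad\text{for all } w\in B.\tag{3}$$
*In particular, $g$ is reliable.*

**Proof.** Fix $x^\circ\in\operatorname{ri}M$ and put $a=-g(x^\circ)$ and $V=\operatorname{span}(M-M)$. For $x\in M$ write $x^\circ=tx+(1-t)x'$ with $x'\in M$ and $0<t<1$. Convexity gives $0\le-t\,z(g(x))\le z(a)$ for $z\in Q^*$. Hence, for any constraint,
$$g(M)\subset L(a).\tag{4}$$

We claim that $g''(x)[d,d]\in F(a)$ for all $x\in X$ and $d\in V$. At $x=x^\circ$ this follows from (4), which settles the quadratic case. In the analytic case write $F(a)=Q\cap\ker z^\circ$ with $z^\circ\in Q^*$. By (4) and (F2), the function $z^\circ\circ g$ is invariant under $V$. Thus $z^\circ$ annihilates $g''(x)[d,d]\in Q$, and the claim follows.

For $h\in X$, the triple $(g''(x)[d,d],\,g''(x)[d,h],\,g''(x)[h,h])$ is a parabola. By the claim, its first entry may be replaced by a large multiple of $a$. After rescaling, $(P_Q)$ gives $g''(x)[d,h]\in L(a)$. Integrating and using (1), we get
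$$\bigl|z\bigl(g'(\hat x)d-g'(x)d\bigr)\bigr|\le C\|\hat x-x\|\,\|d\|\,z(a)\tag{5}$$
for $d\in V$, $z\in Q^*$ and $x,\hat x$ in a fixed bounded set.

Now let $x\in B\cap T(\varepsilon)$, with the data of Definition 2.1, and let $w\in B$. For $\theta\in[0,1]$ put $d=(1-\theta)w+\theta x^\circ-x\in V$. Then
$$z(g'(x)d)\le z(g(x+d))-z(g(x))\le-\theta z(a)+\varepsilon .$$
By (5), there is $C_1$, depending only on $g$, $B$ and $x^\circ$, such that
$$\zeta(d)\le\varepsilon+(C_1\sqrt\varepsilon-\theta)\,z(a).$$
If $C_1\sqrt\varepsilon>1$, then (3) follows from the boundedness of $f$ on $B$. Otherwise take $\theta=C_1\sqrt\varepsilon$. We obtain
$$y(f(\hat x+d))-y(f(\hat x))\ge\xi(d)\ge-\varepsilon-\sqrt\varepsilon\,\|d\| .$$
The points $\hat x$ and $\hat x+d$ lie within $C\sqrt\varepsilon$ of $x$ and $w$, respectively. Since $f$ is Lipschitz on bounded sets, (3) follows.

Finally, let $x_k\in T(\varepsilon_k)$ with $x_k\to\bar x$ and $\varepsilon_k\to0$, and let $y$ be a cluster point of the multipliers. By (3), $\bar x$ minimizes $y\circ f$ on $M$, so it is weakly minimal. $\square$

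**Remark 3.2** *The proof uses $(P_Q)$ only for parabolas with first entry $-g(x^\circ)$. The order $\sqrt\varepsilon$ cannot be improved even under $(S)$: for $f(x)=|x|$ and $g\equiv-1$ one has $\sqrt\varepsilon\in T(\varepsilon)$.*

Both assumptions become necessary as soon as one linear inequality is added.

**Theorem 3.3** *(i) If $(P_Q)$ fails, there is a $Q$-convex quadratic map $g_1:\mathbb R^2\to Z$ such that $g(u,v)=(g_1(u,v),-u)$ is blind for $Q\times\mathbb R_+$.*

*(ii) If $(E_Q)$ fails, the same holds with a real analytic $g_1$.*

**Proof.** (i) Take a parabola with $c\in\operatorname{int}Q$ and $b\notin L(a)$. Then $a\notin\operatorname{int}Q$, and $a\neq0$ by (2). The map
$$g_1(u,v)=(v^2-1)a+2uv\,b+u^2c$$
is $Q$-convex by (2). A nonzero $z^\circ\in Q^*$ with $z^\circ(a)=0$ satisfies $z^\circ(b)=0<z^\circ(c)$. It follows that $M=\{0\}\times[-1,1]$.

Since $b\notin L(a)$, after changing the sign of $b$ if necessary we find $z_k\in Q^*$ with $z_k(b)=1$ and $z_k(a)\to0$. Put $u_k=\sqrt{z_k(a)}$. By (2), $u_k>0$ and $u_kz_k(c)\ge1/u_k$. For $|v|\le1$ and large $k$ we therefore have
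$$\mu_k:=\partial_u(z_k\circ g_1)(u_k,v)=2v+2u_kz_k(c)>0 .$$
Lemma 2.4 applies with the multipliers $(z_k,\mu_k)$, because $\rho_k=2u_k+2vu_k^2$ and $z_k(g_1(0,v))=(v^2-1)u_k^2$.

(ii) Let $F(a)$ be a nonexposed face. Then $a\ne0$ and $a\notin\operatorname{int}Q$. Choose $z^\circ\in\operatorname{ri}(Q^*\cap a^\perp)$, which is nonzero, and $b\in(Q\cap\ker z^\circ)\setminus F(a)$. The function $z\mapsto z(b)$ is nonnegative on $Q^*\cap a^\perp$ and vanishes at a relative interior point. Hence it vanishes on this whole set.

Fix $c\in\operatorname{int}Q$ and $s\ge0$. On the compact set $\{z\in Q^*\mid\|z\|=1\}$ we have $z(c-sb)>0$ wherever $z(a)=0$. So there is a least $R(s)\ge0$ with
$$R(s)a-sb+c\in Q .$$
The function $R$ is nondecreasing, since $b\in Q$. Take an entire function $\Theta$ with nonnegative Taylor coefficients and $\Theta'(t)\ge1+R(e^{\sqrt t})$ for $t\ge0$. For instance, let $\Theta'(t)=C+\sum_{n\ge1}(t/n)^{m_n}$ with $C$ large and integers $m_n$ increasing sufficiently fast. Put
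$$g_1(u,v)=\bigl(\Theta(u^2+v^2)-\Theta(1)\bigr)a+u^2e^v\,b+u^2c .$$
In a direction $(p,q)$, the second derivative of the first coefficient is at least $2R(e^v)p^2$. That of the second coefficient is $e^v\bigl((uq+2p)^2-2p^2\bigr)\ge-2e^vp^2$. Hence the second derivative of $g_1$ lies in
$$2p^2\bigl(R(e^v)a-e^vb+c\bigr)+Q\subset Q,$$
and $g_1$ is $Q$-convex. Applying $z^\circ$, we find again $M=\{0\}\times[-1,1]$.

Since $b\in Q\setminus L(a)$, there are $z_k\in Q^*$ with $z_k(b)=1$ and $0<z_k(a)\to0$. Put $u_k=z_k(a)^{1/3}$. All three coefficients of $g_1$ increase with $u>0$, so $\mu_k:=\partial_u(z_k\circ g_1)(u_k,v)\ge0$. Moreover,
$$\rho_k=u_k^2e^v+O(u_k^3),\qquad z_k(g_1(0,v))=O(u_k^3).$$
Lemma 2.4 again applies at every feasible point. $\square$

Theorems 3.1 and 3.3 combine into the following characterization.

**Corollary 3.4** *Fix an integer $m\ge1$. All quadratic constraints for $Q\times\mathbb R^m_+$ are reliable if and only if $(P_Q)$ holds. All real analytic ones are reliable if and only if $(P_Q)$ and $(E_Q)$ hold. Both statements remain true if the last $m$ components are required to be affine.*

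**Remark 3.5** *The two classes of cones differ, and both contain nonpolyhedral cones. The cone over the convex hull of $(0,0)$ and the points $(\pm1/n,n^{-3/2})$, $n\ge1$, satisfies $(P_Q)$ and $(E_Q)$. The cone over the convex hull of $(-1,0)$, $(0,0)$ and the points $(1/n,n^{-3/2})$ satisfies only $(P_Q)$. To check $(P_Q)$, use (2) at edges and corners. At the origin, a violation would give points $(s,O(s^2))$ of the base with $s\downarrow0$, whereas both bases lie above the graph of $\max(s,0)^{3/2}$.*

## 4 The polynomial case

From now on no linear inequality is added. We call $Q$ *round* if $\dim Z\ge3$, all its nonzero proper faces are rays, and its boundary is a $C^2$ hypersurface away from the origin. Lorentz cones are round, and so are the $p$-norm cones with $2\le p<\infty$, in dimension at least three.

For $e\in\operatorname{int}Q$ we use the scalarizing functional of Gerth and Weidner [10],
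$$\varphi(\omega):=\min\{s\in\mathbb R\mid \omega+se\in Q\}.$$
It is finite and sublinear, $Q=\{\varphi\le0\}$, and $\varphi(\omega+se)=\varphi(\omega)-s$. If $Q$ is round, the implicit function theorem shows that $\varphi$ is $C^2$ outside $\mathbb Re$.

**Lemma 4.1** *Let $Q$ be round, or semialgebraic and nonpolyhedral. There are a parabola $(a,b,c)$ with $c\in\operatorname{int}Q$, a number $\kappa>0$ and $z_k\in Q^*$ such that*
$$z_k(c)=1,\qquad 0<\tau_k:=z_k(b)\to0,\qquad \sigma_k:=z_k(a)\le\kappa\tau_k^2 .$$

**Proof.** In both cases $\varphi$ is $C^2$ on a dense open set with finitely many components. In the semialgebraic case this follows from $C^2$ cell decomposition [6]. If $\varphi''$ vanished on this set, the convex function $\varphi$ would be the maximum of finitely many affine functions, and $Q$ would be polyhedral. So $\varphi''(\omega)[h,h]>0$ for some point $\omega$ of the set and some $h$.

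Put $a=\omega+\varphi(\omega)e$ and $b=h+(\varphi'(\omega)h)e$. Then
$$\varphi(a+2tb)=\varphi(\omega+2th)-\varphi(\omega)-2t\varphi'(\omega)h=2\varphi''(\omega)[h,h]\,t^2+o(t^2).$$
Since $\varphi$ is Lipschitz, $\varphi(a+2tb)\le Ct^2$ for all real $t$. With $c=Ce$, the triple $(a,b,c)$ is thus a parabola. The expansion also gives $\eta>0$ such that $a-2tb+\eta t^2c\notin Q$ for all small $t>0$.

Separate this point from $Q$ by $z\in Q^*$ with $z(c)=1$, and write $\sigma=z(a)$, $\tau=z(b)$. Then $\sigma+\eta t^2<2t\tau$, while $\tau^2\le\sigma$ by (2). Hence $\eta t/2<\tau<2t$ and $\sigma<4\tau^2/\eta$. Let $t\downarrow0$. $\square$

**Theorem 4.2** *Let $Q$ be round, or semialgebraic and nonpolyhedral, and let $f(u,v)=-v$. There are two constraints $\mathbb R^2\to Z$, both with $M=\{0\}\times[-1,1]$, with the following properties.*

*(i) The first is quadratic, and the maximizer $(0,-1)$ of $f$ on $M$ belongs to $T(\varepsilon)$ for all $\varepsilon>0$.*

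*(ii) The second is a polynomial of degree six, and $T(\varepsilon)=M$ for all $\varepsilon>0$.*

**Proof.** Use the data of Lemma 4.1. We have $a\ne0$, since $\sigma_k\ge\tau_k^2>0$. The sequence $(z_k)$ is bounded, and a cluster point $z^\circ$ satisfies $z^\circ(a)=z^\circ(b)=0$ and $z^\circ(c)=1$. For both maps below, applying $z^\circ$ shows that feasible points have $u=0$, and the description of $M$ follows.

(i) The map
$$g(u,v)=(v^2-1)a+2u(v-\kappa)b+u^2c$$
is $Q$-convex by (2), and $g(0,-1)=0$. For $u_k=(\kappa+1)\tau_k$ we get
$$\partial_u(z_k\circ g)(u_k,-1)=0,\qquad \rho_k=2(\kappa+1)\tau_k^2-2\sigma_k>0 .$$
So Lemma 2.4 applies.

(ii) Put $g=\alpha a+2\beta b+\gamma c$, where
$$\alpha=2(u^2+v^2)^2-2,\qquad \beta=vu^4-3u,\qquad \gamma=u^6 .$$
The second derivatives in a direction $(p,q)$ satisfy
$$\alpha''\ge8(u^2+v^2)(p^2+q^2),\qquad \beta''=4u^2p\,(3vp+2uq),\qquad \gamma''=30u^4p^2 .$$
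Consequently
$$(\beta'')^2\le144\,u^4p^2(u^2+v^2)(p^2+q^2)\le\alpha''\gamma''.$$
Together with (2), this gives $\alpha''z(a)+2\beta''z(b)+\gamma''z(c)\ge0$ for $z\in Q^*$. Thus $g$ is $Q$-convex.

Fix $v\in[-1,1]$. At $u=s\tau_k^{1/5}$ we have, uniformly in $s\in[1/2,2]$,
$$\partial_u(z_k\circ g)=\sigma_k\partial_u\alpha+8\tau_kvu^3-6\tau_k+6u^5=6\tau_k\bigl(s^5-1+o(1)\bigr).$$
For large $k$ this derivative therefore vanishes at some $u_k\in[\tau_k^{1/5}/2,\,2\tau_k^{1/5}]$. At that point
$$\rho_k=2\tau_ku_k^4+\sigma_k\partial_v\alpha\ge\tfrac18\tau_k^{9/5}-C\tau_k^2,$$
while $z_k(g(0,v))=O(\tau_k^2)$. Lemma 2.4 completes the proof. $\square$

**Corollary 4.3** *For a semialgebraic cone $Q$ the following are equivalent: all quadratic constraints are reliable; all real analytic constraints are reliable; $Q$ is polyhedral.*

In part (i) of Theorem 4.2 we exhibited a spurious endpoint of $M$. We now show that, for round cones, degree six is needed to obtain a spurious point in $\operatorname{ri}M$. The next lemma reduces this to a comparison of two derivatives.

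**Lemma 4.4** *Let $g$ be a polynomial constraint with $0\in M$ and $a:=-g(0)\ne0$. Let $Z=\mathbb Ra\oplus H\oplus\mathbb Rc$ with $c\in Q$, and write $g=\alpha a+\beta+\gamma c$, where $\beta$ takes values in $H$. Suppose that*

*(a) $\|z|_H\|^2\le Cz(a)z(c)$ for all $z\in Q^*$;*

*(b) $\gamma$ is convex and nonnegative, and $\beta$ and $\gamma$ vanish on $M$;*

*(c) for each $w\in M$, $\ \|\beta'(x)w\|=O(\|\nabla\gamma(x)\|)$ as $x\to0$.*

*Then $0$ is not spurious.*

**Proof.** Suppose otherwise, take the data of Lemma 2.3, and put
$$\sigma_k=z_k(a),\quad \tau_k=\|z_k|_H\|,\quad \lambda_k=z_k(c),\quad r_k=\|\nabla\gamma(\hat x_k)\| .$$
Since $0$ minimizes $\gamma$, we have $r_k\to0$. Since $\sigma_k\alpha(x_k)=z_k(g(x_k))\to0$ and $\alpha(x_k)\to-1$, we have $\sigma_k\to0$. The sequence
$$\zeta_k=\sigma_k\alpha'(\hat x_k)+z_k\circ\beta'(\hat x_k)+\lambda_k\gamma'(\hat x_k)$$
is bounded, so $\lambda_kr_k\le C(1+\tau_k)$. By (a),
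$$(\tau_kr_k)^2\le C\sigma_k\lambda_kr_k^2\le C\sigma_k(r_k+\tau_kr_k),$$
which forces $\tau_kr_k\to0$. By (F2), $\gamma'(x)w=0$ for all $x$. Now (c) gives $\zeta_k(w)=O(\sigma_k+\tau_kr_k)\to0$, contrary to $\zeta(w)>0$. $\square$

**Proposition 4.5** *If $\dim Z=3$ and $g$ is quadratic, no point of $\operatorname{ri}M$ is spurious.*

**Proof.** Translate the point to $0$ and put $a=-g(0)$. By Remark 3.2 we may assume that there is a parabola $(a,b,c)$ with $c\in\operatorname{int}Q$ and $b\notin L(a)$. Then $a$ and $b$ are linearly independent, and $(S)$ fails by (4).

Take $z^\circ$ from (F1), with $z^\circ(c)=1$. Then $z^\circ(a)=0$, and $z^\circ(b)=0$ by (2). Thus $L(a)\subset\ker z^\circ=\operatorname{span}\{a,b\}$, and so $L(a)=\mathbb Ra$. We apply Lemma 4.4 with $H=\mathbb Rb$, regarding $\beta$ as a scalar function. Here $\gamma=z^\circ\circ g$. Condition (a) follows from (2), and (b) from (F1) and (4).

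The cone $Q\cap\ker z^\circ$ lies on one side of the line $\mathbb Ra$. Otherwise it would contain vectors $sa+b$ and $s'a-b$, giving $b\in L(a)$. For $h\in N:=\ker\gamma''$ the vector $g''[h,h]$ belongs to this cone, so $\beta''$ is semidefinite on $N$.

Let $w\in M$. Since $\beta$ and $\gamma$ vanish on $[0,w]$, we have $w\in N$, $\beta'(0)w=0$ and $\beta''[w,w]=0$. By semidefiniteness, the linear function $x\mapsto\beta'(x)w=\beta''[w,x]$ vanishes on $N$. As $N$ is the kernel of the linear map $\nabla\gamma$, condition (c) holds. $\square$

A polynomial constraint cannot have odd degree greater than one, because this is true of convex scalar polynomials and $Q^*$ spans the dual of $Z$.

**Proposition 4.6** *Let $Q$ be round and let $g$ be a polynomial constraint of degree less than six. Then every spurious point $\bar x$ satisfies $g(\bar x)=0$ and $\bar x\notin\operatorname{ri}M$.*

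**Proof.** The degree is at most four, and we may take $\bar x=0$. If $g(0)=0$ and $0\in\operatorname{ri}M$, then $g$ vanishes on $M$ by (4). In Lemma 2.3, (F2) would then give $\zeta_k(w)=0$, which is impossible. It remains to prove that $0$ is not spurious when $a:=-g(0)\neq0$.

We may assume that $(S)$ fails. Take $z^\circ$ from (F1), with $z^\circ(e)=1$. Then $z^\circ(a)=0$ and, since $Q$ is round, $Q\cap\ker z^\circ=\mathbb R_+a$. Let $H$ be a complement of $\mathbb Ra$ in $\ker z^\circ$, let $c=e$, and decompose $g$ as in Lemma 4.4. Then $\gamma=z^\circ\circ g$, condition (b) holds, and
$$\gamma''(x)[h,h]=0\ \Longrightarrow\ \beta''(x)[h,h]=0 .\tag{6}$$

We have $\varphi\ge-z^\circ$ with equality at $a$, so $\varphi'(a)=-z^\circ$. Since $\varphi$ is $C^2$ near $a$ and globally Lipschitz, $\varphi(a+b)\le C\|b\|^2$ for all $b\in H$. Hence $z(a)+z(b)+C\|b\|^2z(e)\ge0$ for $z\in Q^*$ and $b\in H$. This gives (a).

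To prove (c), put $W=\{\gamma=0\}$ and $N=\ker\gamma''(0)$. By (F2), $W$ is a subspace and $\gamma$ is invariant under $W$. Moreover $M\subset W\subset N$. Write
$$x=p+q+w',\qquad p\in N^\perp,\quad q\in N\cap W^\perp,\quad w'\in W .$$
For fixed $w\in M$ and small $x$ we shall show that
$$\|\beta'(x)w\|\le C\bigl(\|p\|+\|q\|^3\bigr)\quad\text{and}\quad \|p\|+\|q\|^3\le C\|\nabla\gamma(x)\| .\tag{7}$$

Put $G(x)=\beta'(x)w$. By (6) and polarization, $\beta''(x)$ vanishes on $W\times W$ for every $x$. So $G(x)=G(p+q)$. Since $\gamma''(tw)=\gamma''(0)$, the form $\beta''(tw)$ likewise vanishes on $N\times N$ for every real $t$. Therefore
$$G'(0)q=\beta''(0)[w,q]=0,\qquad G''(0)[q,q]=\frac{d}{dt}\Big|_{t=0}\beta''(tw)[q,q]=0 .$$
Also $G(0)=0$, because $\beta$ vanishes on $[0,w]$. Taylor's formula gives $G(q)=O(\|q\|^3)$, and the first inequality in (7) follows.

For $h\in N$, the nonnegative function $x\mapsto\gamma''(x)[h,h]$ vanishes at $0$, and hence so does its derivative. Thus $\gamma'''(0)$ vanishes on $N\times N\times X$. If $\gamma_4$ denotes the homogeneous quartic part of $\gamma$, it follows that
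$$\nabla\gamma(x)=\gamma''(0)p+\nabla\gamma_4(q)+O(\|p\|\,\|x\|).\tag{8}$$
It also follows that $\gamma_4(q)=\gamma(q)>0$ for $q\ne0$, so that $\|q\|^4\le C\gamma_4(q)$. Since $\gamma''(0)$ is injective on $N^\perp$, relation (8) gives, for small $x$,
$$\|p\|\le C\bigl(\|\nabla\gamma(x)\|+\|q\|^3\bigr).$$
Taking the scalar product of (8) with $q$ and using Euler's identity, we get
$$\|q\|^3\le C\bigl(\|\nabla\gamma(x)\|+\|p\|\,\|x\|\bigr).$$
For small $x$ these two estimates imply the second inequality in (7). Hence (c) holds, and Lemma 4.4 applies. $\square$

Let $\delta(Q)$ be the least degree of a blind polynomial constraint for $Q$, in any number of variables, with $\delta(Q)=\infty$ if there is none.

**Theorem 4.7** *If $Q$ is semialgebraic, then $\delta(Q)\in\{2,4,6,\infty\}$, and $\delta(Q)=\infty$ exactly when $Q$ is polyhedral. The three finite values occur as follows.*

*(i) $\delta(Q)=6$ for every round cone, in particular for Lorentz cones of dimension at least three.*

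*(ii) $\delta(Q)=4$ for the cone of copositive $2\times2$ matrices.*

*(iii) $\delta(Q)=2$ for a product of two cones one of which is semialgebraic and nonpolyhedral. The same holds for every symmetric cone which is not isomorphic to an orthant or a Lorentz cone, in particular for the positive semidefinite cones of order at least three.*

**Proof.** The first assertion follows from Theorems 2.5(i), 3.1 and 4.2(ii), since the degrees three and five are impossible. Recall that for a blind constraint all points of $\operatorname{ri}M$ are spurious. So (i) follows from Theorem 4.2(ii) and Proposition 4.6.

(ii) Here
$$Q=\{(\alpha,\beta,\gamma)\in\mathbb R^3\mid z_\tau(\alpha,\beta,\gamma):=\tau^2\alpha+2\tau\beta+\gamma\ge0\ \text{ for all }\tau\ge0\}.$$
Proposition 4.5 gives $\delta(Q)\ge4$. Consider
$$g(u,v)=\bigl(v^4-15v+14,\ \ u^2v^2-2u,\ \ u^4\bigr).$$
For $\tau\ge0$ the function
$$z_\tau\circ g=(u^2+\tau v^2)^2-4\tau u+\tau^2(14-15v)$$
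is convex, so $g$ is $Q$-convex. Its feasible set is $\{0\}\times[1,2]$.

Fix $v\in[1,2]$, let $u\downarrow0$, and put $\tau=u^3/(1-uv^2)$. Then $u(u^2+\tau v^2)=\tau$, whence
$$\partial_u(z_\tau\circ g)(u,v)=0,\qquad \partial_v(z_\tau\circ g)(u,v)=\tau^2\Bigl(\frac{4v}{u}-15\Bigr).$$
Since $z_\tau(g(0,v))=O(\tau^2)$, Lemma 2.4 shows that $g$ is blind.

(iii) A nonpolyhedral semialgebraic cone $Q_1$ violates $(P_{Q_1})$, since $\tau_k/\sigma_k\to\infty$ in Lemma 4.1. Every product $Q_1\times Q_2$ has a section through its interior isomorphic to $Q_1\times\mathbb R_+$. Theorem 3.3(i) and (F3) now give $\delta=2$.

A symmetric cone as in the statement is the cone of squares of a Euclidean Jordan algebra of rank $n\ge3$ with a nonzero off-diagonal Peirce space (see [9, Chapter IV]). Choose a Jordan frame $c_1,\dots,c_n$ and, after relabelling, an element $b$ of the Peirce space of $c_1,c_2$ with $b^2=c_1+c_2$. The elements $c_1$, $c_2$, $b$ and $c_3+\dots+c_n$ span a subalgebra containing the unit. The corresponding section is isomorphic to the product of the $2\times2$ positive semidefinite cone and $\mathbb R_+$, so the previous case applies. For real symmetric matrices, this section consists of the block matrices $\operatorname{diag}(A,tI_{n-2})$. $\square$

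**Remark 4.8** *In each of (i)–(iii), the value $\delta(Q)$ is attained with two variables, while constraints of smaller degree have no spurious point in $\operatorname{ri}M$ in any number of variables. We do not determine which finite value $\delta(Q)$ takes for every nonpolyhedral semialgebraic cone. For arbitrary cones, our characterization of reliability is that of Corollary 3.4, which requires the added linear inequality.*

## References

[1] R. Andreani, G. Haeser, J. M. Martínez, *On sequential optimality conditions for smooth constrained optimization*, Optimization 60 (2011), 627–641.

[2] R. Andreani, J. M. Martínez, A. Ramos, P. J. S. Silva, *A cone-continuity constraint qualification and algorithmic consequences*, SIAM Journal on Optimization 26 (2016), 96–110.

[3] R. Andreani, J. M. Martínez, B. F. Svaiter, *A new sequential optimality condition for constrained optimization and algorithmic consequences*, SIAM Journal on Optimization 20 (2010), 3533–3554.

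[4] E. Börgens, C. Kanzow, P. Mehlitz, G. Wachsmuth, *New constraint qualifications for optimization problems in Banach spaces based on asymptotic KKT conditions*, SIAM Journal on Optimization 30 (2020), 2956–2982.

[5] J. M. Borwein, H. Wolkowicz, *Regularizing the abstract convex program*, Journal of Mathematical Analysis and Applications 83 (1981), 495–530.

[6] L. van den Dries, C. Miller, *Geometric categories and o-minimal structures*, Duke Mathematical Journal 84 (1996), 497–540.

[7] M. Durea, J. Dutta, Chr. Tammer, *Stability properties of KKT points in vector optimization*, Report No. 18 (2009), Institut für Mathematik, Martin-Luther-Universität Halle-Wittenberg.

[8] J. Dutta, K. Deb, R. Tulshyan, R. Arora, *Approximate KKT points and a proximity measure for termination*, Journal of Global Optimization 56 (2013), 1463–1499.

[9] J. Faraut, A. Korányi, *Analysis on Symmetric Cones*, Oxford University Press, 1994.

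[10] C. Gerth, P. Weidner, *Nonconvex separation theorems and some applications in vector optimization*, Journal of Optimization Theory and Applications 67 (1990), 297–320.

[11] G. Haeser, M. L. Schuverdt, *On approximate KKT condition and its extension to continuous variational inequalities*, Journal of Optimization Theory and Applications 149 (2011), 528–539.

[12] P. Mehlitz, *Asymptotic stationarity and regularity for nonsmooth optimization problems*, Journal of Nonsmooth Analysis and Optimization 1 (2020), 6575.

[13] R. T. Rockafellar, *Ordinary convex programs without a duality gap*, Journal of Optimization Theory and Applications 7 (1971), 143–148.

[14] L. Thibault, *Sequential convex subdifferential calculus and sequential Lagrange multipliers*, SIAM Journal on Control and Optimization 35 (1997), 1434–1444.
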